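\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\mH}{\mathcal H}
\newcommand{\mL}{\mathcal L}
\newcommand{\mZ}{\mathcal Z}
\newcommand{\mS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The exact asymptotic degree of non-SOS certificates\\ on polytopes and spectrahedra}
\author{Claude}
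\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo proved that a polynomial positive on a compact spectrahedron $\{G\succeq0\}$ is a combination of Kronecker powers of $G$ with positive semidefinite coefficients, and asked how many powers are needed. For diagonal $G$ this is the degree problem for Handelman's theorem. We answer it exactly to first order. If $f_m^\star$ is the lower bound on the minimum $f^\star$ obtained from $m$ powers, then $m(f^\star-f_m^\star)$ converges for every polynomial $f$, and we give a formula for the limit. It involves only the Hessian of $f$ along the smallest face containing each minimizer, and a norm defined by one linear matrix inequality of twice the size of $G$. Neither the minimizers nor the boundary need to be nondegenerate. The formula characterizes the problems with error $o(1/m)$. It gives an asymptotic degree bound with leading constant $nd^2/4$ for $n$ variables and degree $d$, which is optimal for all $n$ and all even $d$. It also determines how much can be gained by changing the matrix inequality that describes the set.
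\end{abstract}

\section{Introduction}

A Positivstellensatz turns the positivity of a polynomial $f\in\R[x]=\R[x_1,\dots,x_n]$ on a set into an algebraic identity. The cost of using it in optimization is governed by the degree of that identity. For the classical certificates based on sums of squares (SOS), the optimal order of this degree was found recently \cite{Blo,ZG}.

Certificates without squares are less well understood. Handelman \cite{Han} showed that a polynomial positive on a polytope is a nonnegative combination of products of the defining affine functions. The resulting linear programming (LP) bounds converge, but are not exact in general \cite{Las}. Their error at level $m$ is $O(1/m)$ on the simplex \cite{PR,dKLP} and on the cube \cite{dKL}, and for quadratic forms on the simplex there is a closed formula for the bound \cite{BdK}. These results rest on the Bernstein basis, which a general polytope does not have. For general polytopes the rate $O(m^{-1/2})$ follows from \cite[Theorem 8]{HVZ}.

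Guo \cite{Guo} extended Handelman's theorem to spectrahedra
\[
K=\{x\in\R^n\mid G(x)\succeq0\},\qquad G(x)=A_0+A(x),\qquad A(x)=\sum_{i=1}^nx_iA_i,
\]
where the $A_i$ are real symmetric $q\times q$ matrices. If $K$ is compact with nonempty interior, then every polynomial positive on $K$ lies in one of the cones
\[
\mH_m=\Big\{\lambda_0+\sum_{k=1}^m\tr\big(\Lambda_kG(x)^{\otimes k}\big)\ \Big|\ \lambda_0\ge0,\ \Lambda_k\succeq0\Big\}.
\]
Hence the semidefinite bounds $f_m^\star=\sup\{r\mid f-r\in\mH_m\}$ increase to $f^\star=\min_Kf$. Kronecker products of two constraints had been used earlier by Anstreicher \cite{Ans}. Guo expected the convergence to be slow, and put degree bounds first among his open problems.

Related hierarchies have been analyzed through de Finetti theorems. For separately affine objectives, the rate $O(m^{-1/2})$ holds over linearly constrained quantum states \cite{BBFS} and over arbitrary convex bodies \cite{ZKSP}. Zeiss and Berta \cite{ZB} found the optimal worst-case orders for bilinear objectives on two full quantum state spaces. These results bound the order of the error over a class of problems. We determine its first-order term for each individual problem.

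\medskip
\noindent{\itshape Contributions.}
For $u\in K$, let $T_u$ be the linear space parallel to the smallest face of $K$ containing $u$. Define
\begin{equation}\label{eq:Z}
\mZ_u=\Big\{\zeta\in\C^n\ \Big|\ \begin{pmatrix}G(y)&A(\zeta)\\A(\zeta)^*&G(u)\end{pmatrix}\succeq0\text{ for some }y\in K\Big\},\qquad
\sigma_u(v)=\max_{\zeta\in\mZ_u}|v^\top\zeta|.
\end{equation}
For a real symmetric matrix $H$ that is positive semidefinite (PSD) on $T_u$, put
\begin{equation}\label{eq:kappa}
\kappa_u(H)=\inf\Big\{\sum_i\sigma_u(v_i)^2\ \Big|\ v_i\in\C^n,\ \ \xi^\top H\xi=\sum_i|v_i^\top\xi|^2\text{ for all }\xi\in T_u\Big\},
\end{equation}
where the sums are finite.

(i) Our main result (Theorem \ref{th:main}) is that, for every polynomial $f$,
\begin{equation}\label{eq:main}
\lim_{m\to\infty}m\,(f^\star-f_m^\star)=\kappa(f,G):=\max\big\{\kappa_u\big(\tfrac12\nabla^2f(u)\big)\ \big|\ u\in K,\ f(u)=f^\star\big\}.
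\end{equation}
The minimizers may be degenerate, may form a continuum, and may lie at singular points of the boundary. To our knowledge the existence of the limit is new even for Handelman's hierarchy on general polytopes.

(ii) The error is $o(1/m)$ exactly when $\nabla^2f(u)$ vanishes as a quadratic form on $T_u$ at each minimizer $u$ (Corollary \ref{cor:dich}). This includes all concave and all bilinear problems. For every other problem the error has order exactly $1/m$, whichever pencil describes $K$.

(iii) Uniformly over polynomials of degree at most $d$, the error is at most $(nd^2/4+o(1))/m$ times $\max_Kf-\min_Kf$. The constant does not depend on $q$ or on the conditioning of $G$, and it is optimal for even $d$ (Theorem \ref{th:degree}).

(iv) For $f$ with finitely many minimizers, we compute the infimum of $\kappa(f,G)$ over all pencils describing $K$ (Theorem \ref{th:best}). Already for polygons, redundant matrix inequalities can reduce the error of the LP hierarchy by an arbitrarily large factor.

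\medskip
Section \ref{sec:pre} sets up the notation. Section \ref{sec:main} proves \eqref{eq:main}. Section \ref{sec:apps} derives (ii)--(iv) and computes examples, and Section \ref{sec:con} lists what remains open.

\section{Notation and preliminaries}\label{sec:pre}

We write $M^\top$ for the transpose, $M^*$ for the conjugate transpose, and $\R[x]_m$ for the polynomials of degree at most $m$. For a random variable $X$, put $\|X\|_p=(\E|X|^p)^{1/p}$. A kernel $k(\xi,\eta)$ is PSD if all finite matrices $[k(\xi_a,\xi_b)]$ are PSD. Products of PSD kernels are PSD by Schur's theorem. Examples are $g(\xi)\overline{g(\eta)}$ for any function $g$, and $\exp(\xi^\top M\bar\eta)$ for $M\succeq0$. A function $g$ on a real vector space is positive definite if the kernel $g(\omega-\omega')$ is PSD.

The following assumption is in force throughout.

\begin{assumption}\label{ass}
The pencil $G$ is real symmetric, and $K$ is compact with nonempty interior.
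\end{assumption}

Both sides of \eqref{eq:main} are unchanged by affine changes of coordinates, by real congruences of $G$, and by deleting the common kernel of the $A_i$. So we may assume that $G\succ0$ in the interior of $K$ and, except where we choose other coordinates, that $K\subseteq[-1,1]^n$.

We use three elementary facts from \cite[Section 3.1]{Guo}. Every affine function that is nonnegative on $K$ lies in $\mH_1$. There is a real $U_0\succ0$ with $\tr(U_0G(x))\equiv1$. Finally, $\mH_k\mH_l\subseteq\mH_{k+l}$. Padding with $U_0$ and taking real parts, we get
\begin{equation}\label{eq:H}
\mH_m=\{\tr(\Lambda G(x)^{\otimes m})\mid\Lambda\succeq0\text{ complex Hermitian}\}.
\end{equation}
Since $K$ is compact, the map $A$ is injective. Pairing with $U_0$ then shows that $A_0,\dots,A_n$ are linearly independent.

Call a polynomial $\phi$ \emph{$k$-bounded} if $1\pm\phi\in\mH_k$. The identity
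\[
2(1\pm\phi\psi)=(1+\phi)(1\pm\psi)+(1-\phi)(1\mp\psi)
\]
shows that the product of a $k$-bounded and an $l$-bounded polynomial is $(k+l)$-bounded. Thus all monomials of degree at most $m$ are $m$-bounded, and $1$ is an interior point of $\mH_m$ in $\R[x]_m$. Let $\mL_m$ be the set of linear functionals $L$ on $\R[x]_m$ with $L(1)=1$ and $L\ge0$ on $\mH_m$. These satisfy $|L(x^\alpha)|\le1$. A supporting hyperplane of $\mH_m$ at $f-f_m^\star$ gives
\begin{equation}\label{eq:dual}
f_m^\star=\min_{L\in\mL_m}L(f)\qquad(m\ge\deg f).
\end{equation}
The \emph{mean} $X=L(x)$ of $L$ lies in $K$. Its \emph{covariance} is $C=L((x-X)(x-X)^\top)$, which need not be PSD.

By \cite{RG}, we have
\[
T_u=\{\xi\in\R^n\mid A(\xi)b=0\text{ for all }b\in\ker G(u)\}.
\]
At a minimizer $u$ of $f$, the gradient is orthogonal to $T_u$ and the Hessian is PSD on $T_u$.

\begin{proposition}\label{prop:basic}
Let $u\in K$.
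\begin{enumerate}
\item[(i)] The set $\mZ_u$ is a compact convex neighborhood of $0$ in $T_u+iT_u$. It is invariant under conjugation and under multiplication by scalars of modulus one.
\item[(ii)] For fixed $v$, the function $u\mapsto\sigma_u(v)$ is bounded and upper semicontinuous on $K$.
\item[(iii)] Let $\mS_u$ be the set of real symmetric $S$ with range in $T_u$ such that $v^*Sv\le\sigma_u(v)^2$ for all $v\in\C^n$. Then $\kappa_u(H)=\sup_{S\in\mS_u}\tr(HS)$. This number is zero only if $H$ vanishes as a form on $T_u$.
\end{enumerate}
\end{proposition}
\begin{proof}
Since $A$ is injective, the set of pairs $(u,\zeta)$ with $u\in K$ and $\zeta\in\mZ_u$ is compact. This gives (ii). The inequality in \eqref{eq:Z} forces $A(\zeta)$ to vanish on $\ker G(u)$, so $\zeta\in T_u+iT_u$. Conversely, it holds with $y=u$ for all small $\zeta$ in this space. The rest of (i) is immediate.

By (i), $\sigma_u(v)$ depends only on the orthogonal projection of $v$ to $T_u+iT_u$, and is a norm there. Hence $\kappa_u$, as a function of forms on $T_u$, is the gauge of the compact convex set
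\[
\operatorname{conv}\{\re(vv^*)\mid v\in T_u+iT_u,\ \sigma_u(v)\le1\}.
\]
This set contains $0$ and has polar $\mS_u$. The bipolar theorem gives (iii).
\end{proof}

\section{The first-order term of the error}\label{sec:main}

We prove the upper bound in \eqref{eq:main} by decomposing an optimal functional, and the lower bound by rescaling a certificate. Several of the tools have counterparts in quantum estimation theory, which we point out as they appear. No result from that theory is needed.

\subsection{Two families of certificates}

The first family limits how negative a covariance can be.

\begin{proposition}\label{prop:var}
Let $u\in K$, $v\in\C^n$ and $\ell(x)=v^\top(x-u)$. Then
\begin{equation}\label{eq:sdp}
\sigma_u(v)^2=\inf\Big\{\tr(Z_{22}G(u))\ \Big|\ \begin{pmatrix}Z_{11}&Z_{21}^*\\Z_{21}&Z_{22}\end{pmatrix}\succeq0,\ \ \tr(Z_{11}G)\equiv1,\ \ \tr(Z_{21}G)\equiv\ell\Big\}.
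\end{equation}
If $m\ge2$ and $L\in\mL_m$ has mean $u$ and covariance $C$, then
\begin{equation}\label{eq:cov}
v^*Cv\ge-\frac{\sigma_u(v)^2}{m-1}.
\end{equation}
\end{proposition}
\begin{proof}
The program is strictly feasible: take $Z_{11}=U_0$, any admissible $Z_{21}$, and $Z_{22}$ large. So its value equals that of its dual. The dual maximizes $2\re(v^\top\zeta)-\tr(U_0Y)$ over $z\in\C$, $\zeta\in\C^n$ and $Y$ in the real span of $A_0,\dots,A_n$, subject to
\[
\begin{pmatrix}Y&zG(u)+A(\zeta)\\ \bar zG(u)+A(\zeta)^*&G(u)\end{pmatrix}\succeq0.
\]
Congruence by $\left(\begin{smallmatrix}I&-zI\\0&I\end{smallmatrix}\right)$ replaces $z$ by $0$ and $Y$ by $Y-|z|^2G(u)-2A(\re(\bar z\zeta))$. This raises the objective by $|z|^2$, so we may take $z=0$. As $Y\succeq0$, we have $Y=t^2G(y)$ with $t\ge0$ and $y\in K$. The constraint holds for some such $y$ exactly when $\zeta\in t\mZ_u$. The dual value is therefore $\max_{t\ge0}(2t\sigma_u(v)-t^2)=\sigma_u(v)^2$.

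Now factor a feasible matrix as $Z_{11}=W^*W$, $Z_{21}=M^*W$, $Z_{22}=M^*M$, and put $w=\tr(Z_{22}G)$. For $R=\sum_{j=1}^mW^{\otimes(j-1)}\otimes M\otimes W^{\otimes(m-j)}$ we obtain
\[
\tr(R^*R\,G^{\otimes m})=mw+m(m-1)|\ell|^2.
\]
This polynomial lies in $\mH_m$ by \eqref{eq:H}. Applying $L$ gives $w(u)+(m-1)v^*Cv\ge0$, and \eqref{eq:cov} follows from \eqref{eq:sdp}.
\end{proof}

The second family consists of $k$-bounded polynomials with slope of order $k$ in any direction orthogonal to a face. It is modeled on phase estimation with entangled probes \cite{GLM}, and it uses that $G$ is real.

\begin{proposition}\label{prop:steep}
For each $u\in K$ there is a basis $(t_j)$ of $T_u^\perp$ such that, for all $j$ and all $k\ge1$, some $k$-bounded polynomial $\phi_j$ satisfies $\nabla\phi_j(u)=kt_j$.
\end{proposition}
\begin{proof}
The vectors $t=(2a^\top A_ib)_{i=1}^n$ with real $a$ and real $b\in\ker G(u)$ span $T_u^\perp$. Choose a basis among them, scaled so that $R=U_0-aa^\top-bb^\top\succeq0$ for each member. Let $W$ be $R^{1/2}$ with the row $(a+ib)^\top$ appended. Since $G$ is symmetric,
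\[
\tr(W^*WG)=1,\qquad \psi:=\tr(W^\top WG)=1-2b^\top Gb+2i\,a^\top Gb.
\]
For $Y_\pm=W^{\otimes k}\pm i\overline W^{\otimes k}$ we get $\tr(Y_\pm^*Y_\pm G^{\otimes k})=2\pm2\im\psi^k$. So $\im\psi^k$ is $k$-bounded. As $\psi(u)=1$, its gradient at $u$ is $kt$.
\end{proof}

\subsection{The upper bound}

We split a functional by conditioning on simulated measurements, as in \cite{BH,BBFS,ZKSP}. Those works control the pieces by entropy. We need sharper moment bounds, and get them by comparing two samples.

\begin{lemma}\label{lem:cond}
For $j=1,\dots,s$, let $\phi_j$ be $k_j$-bounded and let $N_j\ge1$ be an integer. Put $D=\sum_jk_jN_j$, and let $L\in\mL_m$ with $m\ge2D$. There is a random $L'\in\mL_{m-D}$, taking finitely many values, such that $\E L'=L$ on $\R[x]_{m-D}$ and
\begin{equation}\label{eq:moments}
\Big\|L'\Big(\prod_j\big(\phi_j-L'(\phi_j)\big)^{\alpha_j}\Big)\Big\|_p\le c(\alpha,p)\prod_jN_j^{-\alpha_j/2}
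\end{equation}
whenever $1\le p<\infty$ and $0\le\alpha_j\le N_j$. The constant depends only on $\alpha$ and $p$.
\end{lemma}
\begin{proof}
For an array of signs $e=(e_{ji})$, with $N_j$ entries in row $j$, put $B_e=\prod_{j,i}(1+e_{ji}\phi_j)/2$. These polynomials lie in $\mH_D$ and sum to $1$. Draw a pair $(e,e')$ with probability $L(B_eB_{e'})$, and set
\[
L'(h)=L(B_eh)/L(B_e).
\]
Then $L'\in\mL_{m-D}$. If $L(B_e)=0$, then $L(B_eh)=0$ for all $h\in\R[x]_{m-D}$, because $1$ is interior to $\mH_{m-D}$. Hence $\E L'=L$.

Let $z_j$ and $z_j'$ be the averages of row $j$ in $e$ and $e'$. For even $p$ we have $\E(z_j-z_j')^p=L(P(\phi_j))$, where $P(t)$ is the same moment for independent signs with mean $t$. The polynomial $P$ has degree at most $\min(p,2N_j)$. By Hoeffding's inequality it is $O_p(N_j^{-p/2})$ on $[-1,1]$, so its coefficients obey a bound of the same form. Since $|L(\phi_j^a)|\le1$ for $a\le2N_j$,
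\begin{equation}\label{eq:twosamples}
\|z_j-z_j'\|_p=O_p(N_j^{-1/2}).
\end{equation}

Given $e$, a product of distinct entries of $e'$, with $\beta_j$ of them in row $j$, has expectation $L'(\prod_j\phi_j^{\beta_j})$. Therefore
\[
L'\Big(\prod_j(\phi_j-z_j)^{\alpha_j}\Big)=\E\Big[\prod_jQ_j\ \Big|\ e\Big],\qquad
Q_j=\binom{N_j}{\alpha_j}^{-1}\sum_{|I|=\alpha_j}\ \prod_{i\in I}(e'_{ji}-z_j).
\]
The first power sum of the numbers $e'_{ji}-z_j$ is $N_j(z_j'-z_j)$. For $a\ge2$, the $a$-th has modulus at most $2^aN_j\le(2\sqrt{N_j})^a$. Newton's identities give
\[
|Q_j|\le c(\alpha_j)\big(|z_j'-z_j|+N_j^{-1/2}\big)^{\alpha_j}.
\]
By \eqref{eq:twosamples} and the inequalities of Jensen and H\"older, \eqref{eq:moments} holds with $z_j$ in place of $L'(\phi_j)$. In particular, $\|L'(\phi_j)-z_j\|_p=O_p(N_j^{-1/2})$. The binomial theorem and H\"older's inequality now give \eqref{eq:moments} itself.
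\end{proof}

We let the objective vary with $m$, so that the bound in Theorem \ref{th:degree} will be uniform.

\begin{proposition}\label{prop:upper}
Let $m$ run through an infinite set of integers. Suppose that $g_m\to f$ in $\R[x]_d$ and $\min_Kg_m=0$. Then $f$ has a minimizer $u$ with
\[
\liminf_m\ m\min_{L\in\mL_m}L(g_m)\ \ge\ -\kappa_u\big(\tfrac12\nabla^2f(u)\big).
\]
\end{proposition}
\begin{proof}
Note that $f^\star=0$. Let $\gamma\in[-\infty,0]$ be the lower limit. Pass to a subsequence and choose $L_m\in\mL_m$ with $mL_m(g_m)\to\gamma$.

\emph{Step 1: selecting the point.} Apply Lemma \ref{lem:cond} to $L_m$ and the coordinates $x_j$, with $N_j=\lfloor\sqrt m\rfloor$. By Markov's inequality with $p=8$, the covariance of $L'$ has trace above $m^{-1/4}$ with probability $O(m^{-2})$. The values $L'(g_m)$ are uniformly bounded. So some outcome has covariance of trace at most $m^{-1/4}$ and satisfies $L'(g_m)\le L_m(g_m)+O(m^{-2})$. Replace $L_m$ by this outcome, and pass to a subsequence on which the means converge to a point $u\in K$. We now have
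\begin{equation}\label{eq:localized}
L_m\in\mL_{m-o(m)},\qquad\limsup_m mL_m(g_m)\le\gamma,\qquad\limsup_m L_m(\|x-u\|^2)\le0.
\end{equation}

\emph{Step 2: removing the covariance across the face.} Fix $0<\delta<1/(5n)$ and $k\ge1$, and take $t_j,\phi_j$ from Proposition \ref{prop:steep}. Apply Lemma \ref{lem:cond} to the new $L_m$ and the list consisting of the $x_i$ and the $\phi_j$. Use $N=\lfloor\delta m\rfloor$ for each $x_i$ and $N=\lfloor\delta m/k\rfloor$ for each $\phi_j$. We obtain a random $L'\in\mL_{m'}$ with $m'\ge(1-2n\delta-o(1))m$. Let $X$ and $C$ be its mean and covariance.

The central moments of $x$ of order $a$ under $L'$ are $O(m^{-a/2})$ in every norm $\|\cdot\|_p$. Hence
\[
\E\|X-u\|^2=L_m(\|x-u\|^2)-\E\tr C\longrightarrow0.
\]
Put $H=\frac12\nabla^2f(u)$. Expand $g_m$ about $X$, and use Cauchy--Schwarz to replace $\frac12\nabla^2g_m(X)$ by $H$. This gives
\begin{equation}\label{eq:taylor}
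L_m(g_m)=\E\,g_m(X)+\tr(H\,\E C)+o(1/m).
\end{equation}
The right side tends to $f(u)$. By \eqref{eq:localized}, $f(u)\le0$, so $u$ is a minimizer. Expanding $\phi_j$ in the same way gives
\[
\E\,L'\big((x-X)(\phi_j-L'(\phi_j))\big)=k\,(\E C)t_j+o(1/m).
\]
By \eqref{eq:moments}, the left side has norm at most $c_n\sqrt k/(\delta m)$ for large $m$, where $c_n$ depends only on $n$. Thus
\begin{equation}\label{eq:across}
\limsup_m\ m\,\|(\E C)t_j\|\le\frac{c_n}{\delta\sqrt k}.
\end{equation}

\emph{Step 3: the covariance along the face.} Let $(v_i)$ be admissible for $H$ in \eqref{eq:kappa}. A quadratic form that vanishes on $T_u$ lies in the ideal generated by the linear forms $t_j^\top\xi$. So
\[
H=\sum_i\re(v_iv_i^*)+\sum_j(t_jb_j^\top+b_jt_j^\top)
\]
for vectors $b_j$ that do not depend on $k$ or $\delta$. By \eqref{eq:cov}, $v_i^*Cv_i\ge-\sigma_X(v_i)^2/(m'-1)$. Since $X\to u$ in probability, Proposition \ref{prop:basic}(ii) gives $\limsup_m\E\,\sigma_X(v_i)^2\le\sigma_u(v_i)^2$. Also $g_m(X)\ge0$, because $X\in K$. Combining these facts with \eqref{eq:localized}--\eqref{eq:across}, we find
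\[
\gamma\ge-\frac1{1-2n\delta}\sum_i\sigma_u(v_i)^2-\frac{2c_n}{\delta\sqrt k}\sum_j\|b_j\|.
\]
Let $k\to\infty$, then let $\delta\to0$, and take the infimum over $(v_i)$.
\end{proof}

\subsection{The lower bound}

Let $J$ be a Hermitian $l\times l$ matrix. Call an entire function $Q$ on $\C^l$ \emph{$J$-positive} if the kernel $\exp(\xi^\top J\bar\eta)\,Q(\xi+\bar\eta)$ is PSD. Such a function is nonnegative on $\R^l$. The next lemma says that it remains nonnegative under a certain amount of backward heat flow. It is a version of the fact that a positive operator has nonnegative expectation in a Gaussian state; compare \cite[Chapter V]{Hol}. We write $\widehat Q(\omega)=\int_{\R^l}e^{i\omega^\top s}Q(s)\,ds$.

\begin{lemma}\label{lem:heat}
Let $J\succ0$, and let $Q$ be $J$-positive with $Q(s)=O(e^{-\delta\|s\|^2})$ on $\R^l$ for some $\delta>0$. If $S$ is real symmetric and $S\preceq J^{-1}$, then $\exp(\omega^\top S\omega/2)\,\widehat Q(\omega)$ is positive definite on $\R^l$.
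\end{lemma}
\begin{proof}
For real $s$, translate the points $\xi_a$ by $s/2$ and remove a factor of the form $g(\xi_a)\overline{g(\xi_b)}$. This gives
\begin{equation}\label{eq:translate}
\big[\exp(\xi_a^\top J\bar\xi_b)\,Q(s+\xi_a+\bar\xi_b)\big]_{a,b}\succeq0.
\end{equation}
The two points $\pm it/2$, with $t$ real, yield $|Q(s+it)|\le Q(s)\exp(t^\top Jt/2)$. We may therefore shift contours:
\[
\int e^{i\omega^\top s}Q(s+z)\,ds=e^{-i\omega^\top z}\widehat Q(\omega)\qquad(z\in\C^l).
\]
Given real $\omega_a$, multiply \eqref{eq:translate} entrywise by $e^{i(\omega_a-\omega_b)^\top s}$ and integrate over $s$. After removing the factor $e^{-i\omega_a^\top\xi_a}\,\overline{e^{-i\omega_b^\top\xi_b}}$, we obtain
\[
\big[\exp\big(\xi_a^\top J\bar\xi_b-i\omega_a^\top\bar\xi_b+i\xi_a^\top\omega_b\big)\,\widehat Q(\omega_a-\omega_b)\big]_{a,b}\succeq0.
\]
Choose $\xi_a^\top=i\omega_a^\top J^{-1}$, so that $\bar\xi_b=-iJ^{-1}\omega_b$. The exponent becomes $-\omega_a^\top J^{-1}\omega_b$. Finally, multiply entrywise by the PSD matrix
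\[
\big[\exp\big(\omega_a^\top(J^{-1}-S)\omega_b+\tfrac12\omega_a^\top S\omega_a+\tfrac12\omega_b^\top S\omega_b\big)\big]_{a,b}.
\]
The exponent is now $\frac12(\omega_a-\omega_b)^\top S(\omega_a-\omega_b)$, as required.
\end{proof}

We next show that a certificate, viewed at scale $m^{-1/2}$ along a face, converges to a sum of $J$-positive functions, and we identify the possible matrices $J$. The scaling is that of quantum local asymptotic normality \cite{KG}. The measure $\mu_0$ below plays the role of a de Finetti measure \cite{Sto}, but it is attached to the coefficient matrices of the certificate.

\begin{proposition}\label{prop:lower}
For every minimizer $u$ of $f$,
\[
\liminf_{m\to\infty}m(f^\star-f_m^\star)\ge\kappa_u\big(\tfrac12\nabla^2f(u)\big).
\]
\end{proposition}
\begin{proof}
We may assume that $f^\star=0$, that the lower limit $\gamma$ is finite, and that $l=\dim T_u\ge1$. Along a subsequence we have identities
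\[
f+\eps_m=\tr(\Lambda_mG^{\otimes m}),\qquad\Lambda_m\succeq0,\qquad m\eps_m\to\gamma.
\]
After a change of coordinates and a congruence, $u=0$, $T_u=\R^l\times\{0\}$ and $G(0)=\diag(I_r,0)$. We regard $r\times r$ matrices as upper left blocks of $q\times q$ matrices and write $I=I_r$. For $\xi\in\C^l$, the matrix $A(\xi)$ is such a block. Let $H$ be the restriction of $\frac12\nabla^2f(0)$ to $\R^l$.

\emph{Step 1: a scaling limit.} The function $F_m(Y)=m\tr(\Lambda_mY^{\otimes m})$ is homogeneous of degree $m$. It satisfies $0\le F_m(Y)\le F_m(Y')$ for $0\preceq Y\preceq Y'$. Moreover, $(V,W)\mapsto F_m(VW^*)$ is a PSD kernel, since it is the Gram kernel of the matrices $(m\Lambda_m)^{1/2}V^{\otimes m}$. Define
\[
\Psi_m(\xi,B)=F_m\Big(I+\frac{A(\xi)}{\sqrt m}+\frac Bm\Big),\qquad\xi\in\C^l,\quad B\in\C^{r\times r}.
\]
Since $\nabla f(0)\perp T_u$, we have, locally uniformly,
\[
\Psi_m(\xi,0)=mf(\xi/\sqrt m)+m\eps_m\longrightarrow P(\xi):=\gamma+\xi^\top H\xi.
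\]
Let $(\xi,B)$ range over a bounded set. For large $m$, the argument of $F_m$ has a square root $V=I+A(\xi)/(2\sqrt m)+O(1/m)$. Both $VV^*$ and $V^*V$ are bounded above by $(1+c/m)(I+A(\re\xi)/\sqrt m)$ for a constant $c$. Hence
\[
|\Psi_m(\xi,B)|\le\big(F_m(VV^*)F_m(V^*V)\big)^{1/2}\le e^c\,\Psi_m(\re\xi,0).
\]
By Montel's theorem, a subsequence of $\Psi_m$ converges locally uniformly to an entire function $\Psi$ with $\Psi(\xi,0)=P(\xi)$. For Hermitian $B_a$, apply the kernel property to $V_a=I+A(\xi_a)/\sqrt m+iB_a/m$. In the limit,
\begin{equation}\label{eq:kernel}
\big[\Psi\big(\xi_a+\bar\xi_b,\ A(\xi_a)A(\bar\xi_b)+i(B_a-B_b)\big)\big]_{a,b}\succeq0.
\end{equation}

\emph{Step 2: an integral representation.} Fix finitely many $\xi_a\in\C^l$ and $c_a\in\C$, and put
\[
\Theta(B)=\sum_{a,b}c_a\bar c_b\,\Psi\big(\xi_a+\bar\xi_b,\ A(\xi_a)A(\bar\xi_b)+B\big).
\]
By \eqref{eq:kernel}, $B\mapsto\Theta(iB)$ is positive definite on the Hermitian matrices. By Bochner's theorem it is the Fourier transform of a finite positive measure $\nu$ on the Hermitian matrices. Because $\Theta$ is entire, $\nu$ has all exponential moments (apply \cite[Section 7.1]{Luk} to its one-dimensional projections). Thus $\Theta(B)=\int e^{\tr(UB)}d\nu(U)$ for all complex $B$.

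Polarizing in $(c_1,c_2)$ for the two points $\xi$ and $0$, we obtain complex measures $\mu_\xi$, with all exponential moments, such that
\[
\Psi(\xi,B)=\int e^{\tr(UB)}\,d\mu_\xi(U).
\]
Put $J_U=[\tr(UA_iA_j)]_{i,j=1}^l$. By uniqueness of Fourier transforms, the positivity of all the measures $\nu$ means that
\begin{equation}\label{eq:measures}
\big[\exp(\xi_a^\top J_U\bar\xi_b)\,d\mu_{\xi_a+\bar\xi_b}(U)\big]_{a,b}\quad\text{is a PSD matrix-valued measure.}
\end{equation}
For the points $\xi$ and $0$, this shows that $\mu_0\ge0$ and that $\mu_\xi$ is absolutely continuous with respect to $\mu_0$. It also shows that the total variation of $\mu_\xi$ is at most $\big(\gamma\,\Psi(2\re\xi,A(\xi)A(\bar\xi))\big)^{1/2}$, which is locally bounded in $\xi$.

\emph{Step 3: the support $\mathcal U$ of $\mu_0$.} Homogeneity gives $\Psi(0,\lambda I)=e^\lambda\Psi(0,0)$ for all $\lambda$. So $\tr U=1$ on $\mathcal U$. Let $M$ be a Hermitian $r\times r$ block with $M\preceq G(y)$ for some $y\in K$. For $\lambda>0$ and large $m$,
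\[
0\preceq I+\frac\lambda m(M-I)\preceq G(\lambda y/m).
\]
Apply $F_m$ and pass to the limit:
\[
\int e^{\lambda(\tr(UM)-1)}\,d\mu_0(U)\le\gamma+\lambda\nabla f(0)^\top y.
\]
The right side grows only linearly in $\lambda$, so $\tr(UM)\le1$ on $\mathcal U$. Every $M\preceq0$ is admissible. Hence $U\succeq0$ and $J_U\succeq0$ on $\mathcal U$, and $\mathcal U$ is compact. For $\zeta\in\mZ_u$, a Schur complement in \eqref{eq:Z} shows that $M=A(\zeta)A(\zeta)^*$ is admissible. Therefore
\begin{equation}\label{eq:support}
\zeta^\top J_U\bar\zeta\le1\qquad(U\in\mathcal U,\ \zeta\in\mZ_u).
\end{equation}

\emph{Step 4: backward heat flow.} Fix $S\in\mS_u$, viewed as an $l\times l$ matrix, and a small $\eps>0$. Choose a finite continuous partition of unity $(\chi_j)$ on $\mathcal U$ and points $U_j\in\mathcal U$ such that $J_U\preceq J_{U_j}+\eps I_l$ on the support of $\chi_j$. Put $P_j(\xi)=\int\chi_j\,d\mu_\xi$, so that $\sum_jP_j=P$.

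Each $P_j$ is entire. Indeed, for a polynomial $\chi$, the integral $\int\chi\,d\mu_\xi$ is a combination of $B$-derivatives of $\Psi$ at $B=0$. The bound on the total variation lets us pass to uniform limits on $\mathcal U$.

Multiply \eqref{eq:measures} entrywise by $\chi_j(U)\exp(\xi_a^\top(J_{U_j}+\eps I_l-J_U)\bar\xi_b)$ and integrate. This shows that $P_j$ is $(J_{U_j}+\eps I_l)$-positive. In particular, $0\le P_j\le P$ on $\R^l$. So $Q_j(\xi)=e^{-\eps\xi^\top\xi/2}P_j(\xi)$ has Gaussian decay on $\R^l$, and it is $J_j$-positive for $J_j=J_{U_j}+2\eps I_l\succ0$.

Let $R=\max_{\zeta\in\mZ_u}\|\zeta\|$. By \eqref{eq:support} and Cauchy--Schwarz,
\[
v^*Sv\le\sigma_u(v)^2\le(1+2\eps R^2)\,v^*J_j^{-1}v\qquad(v\in\C^l).
\]
Thus Lemma \ref{lem:heat} applies to every $Q_j$ with the same matrix $S_\eps=S/(1+2\eps R^2)$. Sum over $j$ and compute the Fourier transform of $e^{-\eps\|s\|^2/2}P(s)$. It follows that
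\[
\exp\Big(-\tfrac12\,\omega^\top(\eps^{-1}I_l-S_\eps)\,\omega\Big)\Big(\gamma+\frac{\tr H}\eps-\frac{\omega^\top H\omega}{\eps^2}\Big)
\]
is a positive definite function of $\omega$. For small $\eps$ it is integrable, so its integral is nonnegative. The Gaussian factor has covariance $\eps(I_l-\eps S_\eps)^{-1}$, and we get
\[
\gamma\ge\tr\big(HS_\eps(I_l-\eps S_\eps)^{-1}\big).
\]
Letting $\eps\to0$ gives $\gamma\ge\tr(HS)$. Proposition \ref{prop:basic}(iii) completes the proof.
\end{proof}

The two bounds match, which proves the main theorem.

\begin{theorem}\label{th:main}
Under Assumption \ref{ass}, every $f\in\R[x]$ satisfies
\[
f_m^\star=f^\star-\frac{\kappa(f,G)}m+o\Big(\frac1m\Big),\qquad
\kappa(f,G)=\max_{u\in K,\ f(u)=f^\star}\kappa_u\big(\tfrac12\nabla^2f(u)\big),
\]
and the maximum is attained. Consequently, the least $m$ with $f-f^\star+\eps\in\mH_m$ is $(\kappa(f,G)+o(1))/\eps$ as $\eps\downarrow0$.
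\end{theorem}
\begin{proof}
Apply Proposition \ref{prop:upper} with $g_m=f-f^\star$. By \eqref{eq:dual}, the upper limit of $m(f^\star-f_m^\star)$ is at most $\kappa_u(\frac12\nabla^2f(u))$ for one minimizer $u$. By Proposition \ref{prop:lower}, the lower limit is at least this quantity for every minimizer. For the last claim, membership in $\mH_m$ holds if $f^\star-f_m^\star<\eps$ and fails if $f^\star-f_m^\star>\eps$.
\end{proof}

\begin{remark}
The matrices $J_U$ have the form of the Fisher information of the right logarithmic derivative \cite{Hol}. The maximization over $U$ implicit in \eqref{eq:support} parallels its version for quantum channels \cite{Hay}. In this sense $\sigma_u(v)^2$ is a Cram\'er--Rao bound. Note that the point $y$ in \eqref{eq:Z} ranges over all of $K$, so the constant is not obtained by restricting the pencil to the face of $u$.
\end{remark}

\section{Applications to polynomial optimization over spectrahedra}\label{sec:apps}

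\subsection{Slow and fast problems}

\begin{corollary}\label{cor:dich}
If $\nabla^2f(u)$ vanishes as a form on $T_u$ at every minimizer $u$, then $f^\star-f_m^\star=o(1/m)$. Otherwise $f^\star-f_m^\star=\Theta(1/m)$, for every pencil describing $K$. The first case occurs in each of the following situations:
\begin{enumerate}
\item[(a)] all minimizers are extreme points of $K$;
\item[(b)] $f$ is concave on $K$;
\item[(c)] $K$ is a Cartesian product and $f$ is affine in each factor.
\end{enumerate}
\end{corollary}
\begin{proof}
The dichotomy follows from Theorem \ref{th:main} and Proposition \ref{prop:basic}(iii). In (a), $T_u=\{0\}$. In (b), the Hessian on $T_u$ is both positive and negative semidefinite. In (c), $T_u$ is a product, and the Hessian on it is PSD with zero diagonal blocks.
\end{proof}

\begin{remark}\label{rem:slow}
In the first case no fixed power better than $1/m$ is valid. For even $m$, let $L(x_1^j)$ be the expected product of $j$ signs drawn without replacement from $m/2$ signs of each kind. This functional is nonnegative on products of at most $m$ factors $1\pm x_1$, and
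\[
L(x_1^{2j})=(-1)^j\binom{m/2}j\Big/\binom m{2j}.
\]
Take $G=\diag(1\pm x_1,1\pm x_2)$ and $f=x_1^2x_2^2+x_1^{2N}+x_2^{2N}$ with $N\ge3$ odd. Then $\kappa(f,G)=0$. But setting $x_2=t$ and applying $L$ gives $f_m^\star\le t^{2N}-t^2/(m-1)$ for all $|t|\le1$. So the error is $\Omega(m^{-N/(N-1)})$.
\end{remark}

\begin{example}\label{ex:diag}
For $G=\diag(g_1,\dots,g_q)$, we have $\zeta\in\mZ_u$ exactly when some $y\in K$ satisfies $|\nabla g_i^\top\zeta|^2\le g_i(u)g_i(y)$ for all $i$.

On a simplex with vertices $e_i$ and barycentric coordinates $g_i$, this gives
\[
\sigma_u(v)^2=\sum_ig_i(u)|v^\top(e_i-u)|^2,\qquad\kappa_u(H)=\sum_ig_i(u)(e_i-u)^\top H(e_i-u).
\]
We recover the expression in Voronovskaya's classical formula for Bernstein polynomials. On $[-1,1]^n$ we get $\sigma_u(v)=\sum_i(1-u_i^2)^{1/2}|v_i|$. This norm is not Euclidean, so the choice of decomposition in \eqref{eq:kappa} matters.
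\end{example}

\begin{example}
In \cite[Section 4.2]{Guo}, the relaxations are solved numerically for
\[
G=\diag\left(\begin{pmatrix}x_3+x_2&2x_3-x_1\\2x_3-x_1&x_3-x_2\end{pmatrix},\ 1-x_3\right).
\]
Two objectives $f_1,f_2$ considered there are not solved exactly. Both have $H=I_3$, and their minimizers are $(\frac12,0,\frac12)$ and $(2,0,1)$.

At the first point, $T_u$ is spanned by $(1,0,1)$. If $z(1,0,1)\in\mZ_u$, then Schur complements give $y_3\ge2|z|^2$ and $1-y_3\ge2|z|^2$. So $|z|\le\frac12$, and $y=u$ attains this. Hence $\kappa(f_1,G)=\frac12$. The errors reported for $m=3,5,7$ equal $1/(2m)$ to four decimals.

At the second point, $T_u=\R^2\times\{0\}$. The upper block of $A(\zeta)A(\zeta)^*$ has eigenvalues $|\zeta_1\pm i\zeta_2|^2$. Its unit eigenvectors are $(1,\pm i)/\sqrt2$, and on them the form $G(y)$ equals $y_3\le1$. Taking $y=u$ for the converse, we find $\mZ_u=\{|\zeta_1\pm i\zeta_2|\le1\}$. So $\sigma_u(\alpha(1,i)+\beta(1,-i))=|\alpha|+|\beta|$. The single vector $v=(1,i)$ and the matrix $S=\frac12I_2$ show that $\kappa(f_2,G)=1$. Real vectors in \eqref{eq:kappa} would give $2$, so complex vectors are needed even though the data are real.

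The errors reported for $f_2$ with $m=2,\dots,5$ equal $1/(m-1)$. Those reported for $m=6,7$ must be numerical artifacts. On the line $x_1=2$, $x_3=1$, the functional of Remark \ref{rem:slow} shows that the true errors are at least $1/5$ and $1/7$.
\end{example}

\subsection{An asymptotically optimal degree bound}

Put $\Delta(f)=\max_Kf-f^\star$.

\begin{theorem}\label{th:degree}
Let $d\ge1$.
\begin{enumerate}
\item[(i)] If $\deg f\le d$ and $\nabla^2f(u)$ has rank at most $\rho$ on $T_u$ at every minimizer $u$, then $\kappa(f,G)\le\rho d^2\Delta(f)/4$.
\item[(ii)] For every $\eta>0$ there is $m_0=m_0(G,d,\eta)$ such that
\[
f^\star-f_m^\star\le(1+\eta)\frac{nd^2}{4m}\Delta(f)\qquad\text{for all }m\ge m_0\text{ and all }f\in\R[x]_d.
\]
In particular, if $f^\star>0$, then $f\in\mH_m$ whenever $m\ge m_0$ and $m>(1+\eta)nd^2\Delta(f)/(4f^\star)$.
\item[(iii)] For every $n$ and every even $d$, the constant $nd^2/4$ cannot be lowered, even for diagonal pencils.
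\end{enumerate}
\end{theorem}
\begin{proof}
(i) We use the inscribed ellipse method of Sarantopoulos \cite{Sar}. Let $u$ be a minimizer and $H=\frac12\nabla^2f(u)$. Let $\zeta\in\mZ_u$ be real, with $y$ as in \eqref{eq:Z}. Compressing that block matrix by $(\sin\frac\theta2,\cos\frac\theta2)$ shows that
\[
x(\theta)=u+\sin\theta\cdot\zeta+\sin^2(\theta/2)\,(y-u)\in K\qquad(\theta\in\R).
\]
So $g(\theta)=f(x(\theta))$ is a trigonometric polynomial of degree at most $d$, with values in an interval of length $\Delta(f)$. Bernstein's inequality gives
\[
\tfrac12d^2\Delta(f)\ge g''(0)=2\zeta^\top H\zeta+\tfrac12\nabla f(u)^\top(y-u)\ge2\zeta^\top H\zeta.
\]
Write $H=\sum_{i=1}^\rho v_iv_i^\top$ on $T_u$, with $v_i$ real. By Proposition \ref{prop:basic}(i), $\sigma_u(v_i)$ is attained at a real $\zeta$. Hence $\sigma_u(v_i)^2\le\zeta^\top H\zeta\le d^2\Delta(f)/4$, and (i) follows.

(ii) Suppose that the bound fails for infinitely many $m$. Normalize the counterexamples $g_m$ to have minimum $0$ and maximum $1$ on $K$. As $K$ has nonempty interior, a subsequence converges in $\R[x]_d$. Proposition \ref{prop:upper} then contradicts (i) with $\rho=n$.

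(iii) Let $\mathbb B$ be the unit ball and $0<\theta<1$. Choose $G=\diag(1\pm a_i^\top x)_i$ with $\theta\mathbb B\subseteq K\subseteq\mathbb B$. Then $\|a_i\|\le1/\theta$. By Example \ref{ex:diag} with $y=0$, the set $\mZ_0$ contains the complex ball of radius $\theta$. So $\theta^2I_n\in\mS_0$. For even $d$, the function $f(x)=1-\cos(d\arcsin\|x\|)$ is a polynomial of degree $d$. It is minimized at $0$, with $H=\frac12d^2I_n$, and $\Delta(f)\le2$. Hence $\kappa(f,G)\ge\theta^2nd^2\Delta(f)/4$. Let $\theta\to1$.
\end{proof}

\subsection{Comparing descriptions of the same set}

Let $\underline\sigma_u(v)^2$ be the largest value of $\E|v^\top(Y-u)|^2$ over random points $Y\in K$ with $\E Y=u$. Define $\underline\kappa_u$ by \eqref{eq:kappa}, with $\underline\sigma_u$ in place of $\sigma_u$. These quantities depend only on the set $K$.

\begin{theorem}\label{th:best}
Every pencil $G$ describing $K$ satisfies
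\[
\kappa(f,G)\ge\sup_{u\in K,\ f(u)=f^\star}\underline\kappa_u\big(\tfrac12\nabla^2f(u)\big).
\]
If $f$ has finitely many minimizers, the right side is the infimum of $\kappa(f,G)$ over all such pencils. It is approached by adding redundant $4\times4$ blocks to any one of them.
\end{theorem}
\begin{proof}
For a feasible point of \eqref{eq:sdp}, Cauchy--Schwarz shows that the affine function $w=\tr(Z_{22}G)$ satisfies $w\ge|\ell|^2$ on $K$. So $\E|\ell(Y)|^2\le w(u)$, and $\underline\sigma_u\le\sigma_u$.

Conversely, $\underline\sigma_u(v)^2$ is the value at $u$ of the concave envelope of $|\ell|^2$ on $K$. It is therefore the infimum of $w(u)$ over affine majorants $w$ \cite[Proposition 3.1]{Phe}. For such a $w$, the Hermitian pencil $M=\left(\begin{smallmatrix}1&\bar\ell\\\ell&w\end{smallmatrix}\right)$ is PSD on $K$. Append its real $4\times4$ form, which is unitarily equivalent to $M\oplus\overline M$, to $G$. The new pencil $G'$ satisfies $M_{ab}=e_a^*G'e_b$ for two constant vectors $e_1,e_2$. Since $G'$ is symmetric, $Z_{ab}=\bar e_ae_b^\top$ is feasible in \eqref{eq:sdp} for $G'$, with value $w(u)$. Further blocks can only shrink $\mZ_u$. Now do this for each minimizer and each vector of a nearly optimal decomposition for $\underline\kappa_u$.
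\end{proof}

\begin{example}
Let $K$ be a polygon with $\theta\mathbb B\subseteq K\subseteq\mathbb B$, and let $f=\|x-u\|^2$ with $u=(\theta,0)$. For a diagonal pencil, Example \ref{ex:diag} with $y=-u$ gives $\zeta=(0,\theta)\in\mZ_u$. Then $\zeta\zeta^\top\in\mS_u$, so Handelman's hierarchy has constant at least $\theta^2$. On the other hand, $v=(1,i)$ gives
\[
\underline\kappa_u(I_2)\le\max_Y\E\|Y-u\|^2\le1-\theta^2.
\]
As $\theta\to1$, the factor gained by adding redundant matrix inequalities is unbounded.
\end{example}

\section{Conclusions}\label{sec:con}

For linear pencils, the number of Kronecker powers needed to certify $f-f^\star+\eps$ is $(\kappa(f,G)+o(1))/\eps$, for every polynomial and every compact spectrahedron with nonempty interior. Whether the constant vanishes depends only on $f$ and the faces of $K$. Its value depends on the pencil through the single matrix inequality \eqref{eq:Z}.

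Three questions are left open. The threshold $m_0$ in Theorem \ref{th:degree} comes from a compactness argument, and we have no explicit bound for it. When $\kappa(f,G)=0$, we do not determine the true order of the error. Finally, we have not treated Guo's Positivstellensatz for nonlinear matrix inequalities. There the mean of a functional need not lie in $K$, and we do not know whether a formula like \eqref{eq:main} holds.

\end{document}
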